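# On the Complexity of Learning When to Stop: An Approximation Scheme and Hardness for Stop-N-Go

Claude

*Autonomous unpublished manuscript*

## Abstract

In Madani's Stop-N-Go problem, a learner chooses transition, start, and stop probabilities so that a corpus can be covered by chains of concepts with the least total surprisal. For unigram concepts, Madani reduced the problem to choosing a set of edges to zap (delete), and left open whether it is NP-hard and whether it has a constant-ratio approximation. We settle both questions. The problem is NP-hard, yet for every $\varepsilon\in(0,1/2]$ a policy within a factor $1+\varepsilon$ of optimal can be found deterministically in time $2^{O(\varepsilon^{-2}\log^2(1/\varepsilon))}N^{O(1)}$, where $N$ is the corpus length. Under the Exponential Time Hypothesis, time exponential in a power of $1/\varepsilon$ is necessary. We also prove that every optimal zap set obeys a threshold rule, and that sorting the edges of one node already gives ratio 2. The repeated-zapping heuristic, which had been proposed as a constant-ratio algorithm, has worst-case ratio $\Theta(\sqrt N)$. Once bigram concepts are allowed, no finite ratio is achievable in polynomial time unless P = NP.

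> "Begin at the beginning ... and go on till you come to the end: then stop." (Lewis Carroll, *Alice's Adventures in Wonderland*)

## 1. Introduction

A learner in the **Prediction Games** framework breaks its input into chains of its own concepts, and learns its prediction weights from those chains (Madani, 2026). The weights determine where chains should break, and the breaks determine the best weights. The **Stop-N-Go** problem asks for the best joint choice. Two questions arise:

1. (structure) Which edges does a good policy give up?
2. (computation) How close to the minimum cost can an efficient learner get?

Madani's analysis of the first question leaves one binary choice per edge. We sharpen that analysis, and use it to answer the second question (Theorem 1). The main observation is that a zap can save only the cost of announcing where an episode ends, while every chain pays for the uncertainty in its first and last symbols. This lets us charge sampling errors to the optimal cost, even when that cost is tiny compared with the corpus.

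The next section reviews the model. Sect. 3 states the results, and Sect. 4 treats the repeated-zapping heuristic. Related work and a summary follow. Full proofs are in the appendices.

## 2. An Overview of Stop-N-Go

### 2.1 Concepts, Edges, and Chains

A **corpus** $\mathcal C$ is a finite non-empty bag of strings, called **episodes**. It is given explicitly, and its alphabet $\mathcal A$, the set of symbols occurring in it, is part of the input. There is one node (**concept**) per symbol, and two further nodes, *start* and *stop*. A **policy** $Q$ gives each node other than *stop* a probability distribution over the nodes other than *start*.

A **chain** is a walk from *start* to *stop*. It spells a string, and costs the sum of $-\ln Q(u\to v)$ over its edges. An **interpretation** cuts each episode into consecutive pieces and spells each piece by a chain. We write $cost_Q(\mathcal C)$ for the least total cost of an interpretation under $Q$. The goal is to find a policy attaining $c^*=\min_Q cost_Q(\mathcal C)$.

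An empty episode can be replaced by a one-letter episode in a reserved symbol, whose stop edge then costs nothing. We therefore assume that no episode is empty.

### 2.2 What Was Known

The **plain-conditionals** policy $Q_{pc}$ uses the empirical transition frequencies of the corpus. To **zap** the edge $u\to v$ is to move all its probability to $u\to stop$. Madani (2026, Corollary 1 and Lemma 8) shows that an optimal policy arises from $Q_{pc}$ by zapping some edges, each from a symbol that ends an episode to a symbol that begins one, and re-estimating the start probabilities. This leaves up to $2^{|\mathcal A|^2}$ candidates. We know of no earlier approximation guarantee or hardness result for the problem.

## 3. Minimizing the Stop-N-Go Cost

### 3.1 Problem Formulation in Terms of Counts

Let the corpus have $m$ episodes and total length $N$. Symbol $u$ occurs $N_u$ times, begins $a_u$ episodes, and ends $b_u$ episodes. The adjacent pair $uv$ occurs $n_{uv}$ times, and $E=\{uv:n_{uv}>0\}$.

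**Definition 1.** *A **zap set** is a subset $Z\subseteq E$. Cutting the corpus at every occurrence of a pair in $Z$ gives $M$ chains, of which $r_u$ end in $u$ and $s_v$ begin with $v$:*
$$r_u=b_u+\sum_{v:\,uv\in Z}n_{uv},\qquad s_v=a_v+\sum_{u:\,uv\in Z}n_{uv},\qquad M=\sum_u r_u=\sum_v s_v .$$
*The policy $Q_Z$ has $Q_Z(start\to v)=s_v/M$, $Q_Z(u\to stop)=r_u/N_u$, and $Q_Z(u\to v)=n_{uv}/N_u$ for $uv\in E\setminus Z$.*

Put $f(x)=x\ln x$. For a non-negative vector $x$, let $H(x)=f(\sum_i x_i)-\sum_i f(x_i)$ be its unnormalized entropy. The cost of the above chains under $Q_Z$ is
$$C(Z)=H(s)+\sum_u H\big(r_u,(n_{uv})_{v:\,uv\in E\setminus Z}\big).\tag{1}$$
The next lemma restates Madani's reduction, with a consequence of his edge-reversal symmetry.

**Lemma 1.** *From any policy $Q$ one can compute a zap set with $C(Z)\le cost_Q(\mathcal C)$. Hence $c^*=\min_Z C(Z)$. Every zap set has $C(Z)\ge\max\{H(r),H(s)\}$.*

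### 3.2 The Main Result

**Theorem 1.**

1. *For every $\varepsilon\in(0,1/2]$, a zap set with $C(Z)\le(1+\varepsilon)c^*$ can be found deterministically in time $2^{O(\varepsilon^{-2}\log^2(1/\varepsilon))}N^{O(1)}$.*
2. *Finding a policy of cost at most $(1+N^{-2})c^*$ is NP-hard. So exact optimization is NP-hard, and there is no fully polynomial approximation scheme unless P = NP.*
3. *Under the Exponential Time Hypothesis (ETH), the time in part 1 cannot be reduced to $2^{o(\varepsilon^{-1/11})}N^{O(1)}$.*

Part 1 is proved in Appendix C, and parts 2 and 3 in Appendix D. The algorithm rests on the structural facts that we describe next (proved in Appendix B).

### 3.3 The Form of Optimal and Near-Optimal Policies

The edge choices of an optimal policy are governed by two numbers per symbol. Below, $\mathrm e=2.718\ldots$

**Theorem 2.** *(threshold rule) Every optimal zap set satisfies*
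$$Z=\{uv\in E:\ n_{uv}<\mathrm e\,r_us_v/M\}.$$
*An optimal zap set can be found in time $|\mathcal A|^{O(|\mathcal A|)}N^{O(1)}$.*

**Example 1.** On Madani's corpus $\{\mathbf{aaa},\mathbf{bbb}\}$, with natural logarithms throughout, all three non-empty zap sets cost $6\ln2\approx4.16$. The empty set costs about $5.21$, although it also obeys the rule. So the rule is necessary but not sufficient.

For near-optimality, only the most common boundary symbols matter. For $1\le k\le|\mathcal A|$, let $U_k$ hold $k$ symbols with the largest $b_u$, and let $V_k$ hold $k$ symbols with the largest $a_v$. Ties are broken arbitrarily. Put $\ell_k=\max\{1,\ln k\}$.

**Theorem 3.** *(few nodes suffice)*

1. *Some $Z\subseteq U_k\times\mathcal A$ has $C(Z)\le(1+1/\ell_k)c^*$, and some $Z\subseteq U_k\times V_k$ has $C(Z)\le(1+1/\ell_k)^2c^*$.*
2. *Let $U_1=\{u\}$, and sort the edges $uv\in E$ by decreasing $a_v/n_{uv}$. Zapping the best prefix (possibly empty) costs at most $2c^*$.*
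3. *The rate $1/\ln k$ is optimal up to a constant: for each $k$ there is a corpus on which zapping out-edges of only $k$ nodes costs at least $\big(1+\frac{\ln2}{2\ln 2k}\big)c^*$.*

### 3.4 Beyond Unigrams

Madani hopes to carry parts of the analysis over to n-grams. Consider the simplest extension, which has horizontal edges only: the nodes are the strings of a given vocabulary $\mathcal V\supseteq\mathcal A$, and a chain spells the concatenation of its nodes.

**Proposition 1.** *Deciding whether $c^*=0$ is NP-hard in this extension, even for one episode and concepts of length at most 2. So no polynomial-time algorithm has a finite approximation ratio unless P = NP.*

### 3.5 Summary and Discussion

- For unigrams, every ratio above 1 is achievable in polynomial time, and ratio 1 is NP-hard.
- Zapping at one node gives ratio 2, and zapping at most one edge gives ratio 4.
- The exact search drops from $2^{|\mathcal A|^2}$ to $|\mathcal A|^{O(|\mathcal A|)}$ candidates.
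- The approximation guarantees do not survive the addition of bigram concepts.

## 4. Repeated Zapping in the Worst Case

An edge passes Madani's **shallow test** if
$$0<Q(u\to v)<\big(Q(u\to v)+Q(u\to stop)\big)\,Q(start\to v).$$
The **repeated-zapping heuristic** begins with $Q_{pc}$. In each round it zaps all passing edges and re-estimates the start probabilities, and it halts when no edge passes. Madani suggested that it may have a constant ratio. It does not, even on two letters.

**Example 2.** Take $j$ copies of $\mathbf a^{j+2}$ and one episode $\mathbf b$, so that $N=(j+1)^2$. The only concept edge is $\mathbf a\to\mathbf a$. It fails the test, since $\frac{j+1}{j+2}>\frac j{j+1}$. The heuristic returns $Q_{pc}$, under which no cut is profitable, so its cost is at least $H(j,j(j+1))\ge j(1+\ln(j+1))$. Zapping the edge costs $H(N-1,1)\le1+2\ln(j+1)$. The ratio is at least $j/2=(\sqrt N-1)/2$.

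**Theorem 4.** *Repeated zapping always returns a policy of cost at most $4(1+\sqrt N)c^*$. Its worst-case ratio on corpora of length at most $N$ is therefore $\Theta(\sqrt N)$.*

This is a worst-case statement, consistent with the good behavior Madani reports on English text. We have run no experiments.

## 5. Related Work

The closest work is Madani (2026), to which the model, zapping, the reduction to zap sets, and the reversal symmetry are due. Our Lemma 3 is a quantitative form of his argument that a symbol which ends no episode need not zap. Theorem 3 strengthens his restriction to end-to-start edges in the same way.

Optimizing parameters jointly with a best parse is known as Viterbi training. Cohen and Smith (2010) prove it hard for probabilistic context-free grammars, where the grammar is part of the input. In Stop-N-Go the cuts are the only hidden variables. Writing the objective as a maximum over auxiliary variables, as in our Lemma 2, is familiar from the EM literature (Neal & Hinton, 1998). Cardinal et al. (2010) survey other combinatorial problems with entropy objectives.

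Kastreva et al. (2026) show that choosing a token vocabulary to optimize unigram log-likelihood has no constant-ratio approximation unless P = NP. In our setting the vocabulary is fixed. Proposition 1 is a short consequence of a theorem of Condon et al. (2012).

Our scheme uses exhaustive sampling, developed for dense problems by Arora et al. (1999) and used for free games by Aaronson et al. (2014). That method gives additive error, and on large alphabets it typically takes quasi-polynomial time. The new steps here obtain relative error and make the number of samples to be tried independent of the corpus. The exact algorithm enumerates the cells of a hyperplane arrangement, a standard device (Edelsbrunner, 1987).

## 6. Summary

Unigram Stop-N-Go is NP-hard and has an efficient deterministic approximation scheme. Its optimal zap sets follow a threshold rule, and its near-optimal ones need only the most common boundary symbols. The best power of $1/\varepsilon$ in the exponent of the running time remains open: under ETH it lies between $1/11$ and $2$.

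## References

- Aaronson, S., Impagliazzo, R., & Moshkovitz, D. (2014). AM with multiple Merlins. *CCC*.
- Arora, S., Karger, D., & Karpinski, M. (1999). Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.*, 58.
- Cardinal, J., Fiorini, S., & Joret, G. (2010). Minimum entropy combinatorial optimization problems. arXiv:1008.2928.
- Cohen, S. B., & Smith, N. A. (2010). Viterbi training for PCFGs: Hardness results and competitiveness of uniform initialization. *ACL*.
- Condon, A., Maňuch, J., & Thachuk, C. (2012). The complexity of string partitioning. arXiv:1204.2201.
- Edelsbrunner, H. (1987). *Algorithms in combinatorial geometry*. Springer.
- Impagliazzo, R., Paturi, R., & Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63.
- Kastreva, V., Whittington, P., Komm, D., & Pimentel, T. (2026). Tokenisation is not in APX. arXiv:2611.34938.
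- Madani, O. (2026). On the self-supervised learning of perceptual concepts via interpreting.
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18.
- Neal, R. M., & Hinton, G. E. (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in graphical models*.

## Appendix A. Notation and Entropy Facts

| Symbol | Meaning |
|---|---|
| $N$, $m$ | corpus length, number of episodes |
| $a_v$, $b_u$, $n_{uv}$ | counts of episode beginnings, episode endings, and adjacent pairs |
| $s_v$, $r_u$, $M$ | counts of chain beginnings, chain endings, and chains, for a zap set $Z$ |
| $C(Z)$, $c^*$ | cost of $Z$, minimum cost |

We use $0\ln0=0$ and $\ln^+t=\max\{0,\ln t\}$, with $\ln^+0=0$. Put
$$\phi(x)=H(x,1)=f(x+1)-f(x)=\int_x^{x+1}(1+\ln t)\,dt .$$
We need four standard facts.

- **(H1)** $H$ is non-negative, homogeneous of degree one, and non-decreasing in each coordinate. It obeys the chain rule $H(x_1,\dots,x_k)=\sum_j H(x_1+\dots+x_{j-1},\,x_j)$.
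- **(H2)** (Gibbs) $H(x)$ is the minimum of $\sum_i x_i\ln(1/q_i)$ over $q\ge0$ with $\sum_i q_i\le1$. It is attained when $q$ is $x$ normalized.
- **(H3)** If $X=\sum_i x_i>0$, then $H(x)\ge X\ln(X/\max_i x_i)\ge X-\max_i x_i$.
- **(H4)** $H(x,y)\le2\sqrt{xy}$, because $\ln(1+t)\le\sqrt t$.

By (H3), an integer vector has entropy $0$ or at least $1$. By (1), the same holds for each $C(Z)$.

## Appendix B. More on the Structure of Policies

### B.1 Zap Sets and Symmetry

*Proof of Lemma 1.* Under $Q$, an occurrence of $uv$ contributes probability $Q(u\to v)$ if uncut, and $Q(u\to stop)Q(start\to v)$ if cut. These choices do not interact. So an optimal interpretation cuts exactly the pairs in the set $Z$ on which the second number is larger. By (H2), applied at each node, these chains cost at least $C(Z)$ under $Q$. They cost exactly $C(Z)$ under $Q_Z$, so $c^*=\min_Z C(Z)$.

Expanding (1) gives $C(Z)=\sum_u f(N_u)-\sum_{uv\in E}f(n_{uv})-\Phi(Z)$, where
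$$\Phi(Z)=\sum_u f(r_u)+\sum_v f(s_v)-f(M)-\sum_{uv\in Z}f(n_{uv}).\tag{2}$$
This expression is unchanged when all episodes and edges are reversed, which exchanges $(a,s)$ with $(b,r)$. Equation (1) gives $C(Z)\ge H(s)$, and so also $C(Z)\ge H(r)$. $\square$

Thus minimizing $C$ is the same as maximizing $\Phi$.

### B.2 The Threshold Rule

For $x\in\mathbb R_{\ge0}^{\mathcal A}$ and a distribution $q$ on $\mathcal A$, define
$$G(x,q)=\sum_u(b_u\ln x_u+b_u-x_u)+\sum_v a_v\ln q_v+\sum_{uv\in E}n_{uv}\ln^+\frac{\mathrm e\,x_uq_v}{n_{uv}},\tag{3}$$
and let $Z(x,q)=\{uv\in E:n_{uv}<\mathrm e\,x_uq_v\}$.

**Lemma 2.** *For all $x,q$ we have $\Phi(Z(x,q))\ge G(x,q)$. For every zap set $Z$ we have $G(r,s/M)\ge\Phi(Z)$.*

*Proof.* Let $G_Z$ be (3) with the last sum restricted to $Z$ and with $\ln$ in place of $\ln^+$. Then $G_Z\le G$, with equality for $Z=Z(x,q)$. Collecting terms gives
$$G_Z(x,q)=\sum_u(r_u\ln x_u+r_u-x_u)+\sum_v s_v\ln q_v-\sum_{uv\in Z}f(n_{uv}).$$
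This is largest at $x=r$ and, by (H2), at $q=s/M$. Its value there is $\Phi(Z)$. Both claims follow. $\square$

*Proof of Theorem 2.* Let $Z$ be optimal and put $q=s/M$. Then
$$\Phi(Z)\ge\Phi(Z(r,q))\ge G(r,q)\ge G_Z(r,q)=\Phi(Z),$$
so $G(r,q)=G_Z(r,q)$. Hence $\mathrm e\,r_uq_v/n_{uv}$ is at least 1 on $Z$ and at most 1 on $E\setminus Z$. It never equals 1, since $\mathrm e$ is irrational. This proves the rule.

Take $x=\mathrm e\,r$ and $y=q$, and raise their zero entries slightly. We get positive vectors with $x_uy_v>n_{uv}$ on $Z$ and $x_uy_v<n_{uv}$ on $E\setminus Z$. In logarithmic coordinates, $Z$ is therefore the sign pattern of an open cell in an arrangement of $|E|$ hyperplanes in $\mathbb R^{2|\mathcal A|}$. Such an arrangement has at most $\sum_{i\le2|\mathcal A|}\binom{|E|}{i}\le(|\mathcal A|^2+1)^{2|\mathcal A|}$ open cells.

List the patterns by inserting the hyperplanes one at a time and discarding infeasible extensions. Each feasibility test is a system of strict difference constraints in $\ln x_u$ and $-\ln y_v$. The Floyd–Warshall algorithm decides it exactly, using products of rationals. Finally, $\mathrm e^{C(Z)}$ is a rational with $O(N\log N)$ bits, so costs can be compared exactly. $\square$

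### B.3 The Price of Unzapping

**Lemma 3.** *Let $U\subseteq\mathcal A$, and obtain $Z'$ from $Z$ by removing (unzapping) all edges that leave $U$. Then, with the counts of $Z$,*
$$C(Z')\le C(Z)+\sum_{u\in U}H(b_u,r_u-b_u).$$
*Likewise, unzapping all edges that enter $U$ adds at most $\sum_{v\in U}H(a_v,s_v-a_v)$.*

*Proof.* For $u\in U$, let $z_u=(n_{uv})_{v:\,uv\in Z}$. The term of $u$ in (1) grows by
$$f(r_u)-f(b_u)-\sum_{v:\,uv\in Z}f(n_{uv})=H(b_u,r_u-b_u)+H(z_u).$$
Let $q=s/M$, and let $s'$ be the start counts of $Z'$. Two uses of (H2) give
$$H(s')\le\sum_v s'_v\ln\frac1{q_v}=H(s)-\sum_{u\in U}\ \sum_{v:\,uv\in Z}n_{uv}\ln\frac1{q_v}\le H(s)-\sum_{u\in U}H(z_u).$$
Adding the changes proves the first claim. The second follows by reversal. $\square$

**Lemma 4.** *For every zap set, $\sum_{u\notin U_k}H(b_u,r_u-b_u)\le H(r)/\ell_k$.*

*Proof.* Assume $U_k\ne\mathcal A$, and let $w$ maximize $r_w$ outside $U_k$. Expand $H(r)$ by the chain rule, listing $w$ first, then $U_k$, then the remaining symbols.

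Each $u\in U_k$ has $r_u\ge b_u\ge b_w$, so its term is at least $H(r_w,b_w)\ge H(b_w,r_w-b_w)$. There are $k\ge\ell_k$ such terms, which accounts for $w$.

Let $u$ be a remaining symbol. We may assume $b_u>0$. Put $\theta=b_u/r_u$. The entries before $u$ sum to at least $r_u+kb_u$, so its term is at least
$$r_u\,\phi(1+k\theta)\ge r_u\big(1+\ln(1+k\theta)\big).$$
Write $H(b_u,r_u-b_u)=r_uh$, where $h=H(\theta,1-\theta)\le\min\{1,\ \theta+\theta\ln\frac1\theta\}$. Then
$$h\ln\tfrac1\theta\le\theta\ln\tfrac1\theta+\theta\ln^2\tfrac1\theta\le\mathrm e^{-1}+4\mathrm e^{-2}<1.$$
Since $\ln k\le\ln(1+k\theta)+\ln\frac1\theta$ and $h\le1$, we get $h\,\ell_k\le1+\ln(1+k\theta)$. This accounts for $u$. $\square$

*Proof of Theorem 3.* (part 1) Start from an optimal zap set and unzap all edges leaving $\mathcal A\setminus U_k$. By Lemmas 3, 4 and 1, the cost grows by a factor of at most $1+1/\ell_k$. Then unzap all edges entering $\mathcal A\setminus V_k$, and apply the reversed argument.

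(part 2) Let $Z$ consist of edges leaving $u$, with total count $z$. By (2),
$$\Phi(Z)-\Phi(\emptyset)=g(z)-g(0)+\sum_{uv\in Z}n_{uv}\,\phi(a_v/n_{uv}),\qquad g(z)=f(b_u+z)-f(m+z).$$
As $1\le b_u\le m$, the function $g$ is convex and differentiable on $[0,\infty)$. Replace $g$ by its tangent, of slope $\sigma$, at the count of a best such $Z$. This gives a lower bound on the objective that is exact at that $Z$. The lower bound is maximized by $\{uv:\phi(a_v/n_{uv})+\sigma>0\}$, so this set is also best. It is a prefix because $\phi$ is increasing. Now apply part 1 with $k=1$.

(part 3) Take all two-letter strings over $K=2k$ letters. Then $C(E)=2K^2\ln K$ and $C(\emptyset)=2K^2\ln 2K$. If the edges of $Z$ leave only $k$ nodes, Lemma 3 gives
$$C(Z)\ge C(\emptyset)-kH(K,K)=2K^2\ln K+K^2\ln2.\qquad\square$$

### B.4 The Ratio of Repeated Zapping

*Proof of Theorem 4.* Zapping passing edges lowers no stop probability, and makes a cut at each zapped pair more probable than the zapped edge was. By (H2), re-estimating the start probabilities does not increase the cost either. So the cost never rises, and we are done if $C(\emptyset)\le4c^*$.

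Otherwise let $U_1=\{u\}$ and $V_1=\{v\}$. By Theorem 3, $uv\in E$ and $C(\{uv\})\le4c^*$. Write $n=n_{uv}$ and $d=m-a_v$. The edge $uv$ passes the test under $Q_{pc}$ exactly when $nd<a_vb_u$.

Suppose it passes. Zapping it alone, with the old start probabilities, gives cost at most $C(\{uv\})+X$, where $X=n\ln(m/a_v)$. Here we use $H(a)\le H(s)$. The other zaps and later rounds can only help. We have $X\le nd/a_v<b_u\le m$. We also have $X\le nc^*/m$, because $m\ln(m/a_v)\le H(a)\le c^*$. Thus $X^2\le Nc^*$. Since $c^*$ is $0$ or at least $1$, this gives $X\le\sqrt N\,c^*$.

Suppose it fails. Then $d\ge1$, and
$$b_u^2\le b_um=a_vb_u+db_u\le d(n+b_u)\le d^2N.$$
Let $s$ be the start counts of $\{uv\}$. By (H1),
$$H(b_u,n)\le\sqrt N\,H(d,n)\le\sqrt N\,H(s)\le\sqrt N\,C(\{uv\}).$$
Lemma 3 now gives $C(\emptyset)\le(1+\sqrt N)\,C(\{uv\})\le4(1+\sqrt N)c^*$. Example 2 supplies the lower bound. $\square$

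## Appendix C. The Approximation Scheme

We prove part 1 of Theorem 1. It suffices to obtain ratio $1+15\varepsilon$ when $1/\varepsilon\ge2$ is an integer. The output of Theorem 3(2) is included among our candidates, which handles $c^*=0$. So assume $c^*\ge1$.

### C.1 A Well-Behaved Near-Optimal Zap Set

**Lemma 5.** *There are a zap set $Z$ and symbols $u_0,v_0$ such that $C(Z)\le(1+4\varepsilon)c^*$ and:*

1. *$b_u\le r_u\le b_u/\varepsilon^2$ for $u\ne u_0$, and $a_v\le s_v\le a_v/\varepsilon^2$ for $v\ne v_0$;*
2. *$R:=\sum_{u\ne u_0}r_u\le c^*$ and $H\big((r_u)_{u\ne u_0}\big)\le c^*$.*

*Proof.* Start from an optimal zap set, and let $u_0$ and $v_0$ maximize its $r_u$ and $s_v$. By Lemma 1, (H1) and (H3), property 2 holds, and also $\sum_{v\ne v_0}s_v\le c^*$. Unzapping only lowers counts, so these bounds persist.

Unzap the edges leaving every $u\ne u_0$ with $b_u<\varepsilon^2r_u$. By Lemma 3 and (H4), this adds at most $2\varepsilon\sum_{u\ne u_0}r_u\le2\varepsilon c^*$. Then, with the updated counts, unzap the edges entering every $v\ne v_0$ with $a_v<\varepsilon^2s_v$. This adds at most $2\varepsilon c^*$ more, and preserves the bounds on $r_u$. $\square$

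Fix this $Z$ and its counts $r,s,M$. Call an integer vector $y$ **admissible** if $\sum_v y_v=M$, $y_v\ge a_v$ for all $v$, and $y_v\le a_v/\varepsilon^2$ for $v\ne v_0$. The vector $s$ is admissible.

### C.2 The Objective as an Average

Let $\psi(t)=t\ln^+(\mathrm e/t)$, with $\psi(0)=0$. This function rises from 0 to 1 on $[0,1]$, falls to 0 on $[1,\mathrm e]$, and is 0 afterwards. The map $z\mapsto\psi(\mathrm e^z)$ is $\mathrm e$-Lipschitz, since its derivative is $-z\mathrm e^z$ for $z<1$ and 0 for $z>1$.

If $R>0$, let $p_u=r_u/R$ for $u\ne u_0$, and for $j>0$ put
$$F_v(j)=\mathbb E_{u\sim p}\ \psi\Big(\frac{n_{uv}M}{r_u\,j}\Big)\in[0,1].$$
Set $F_v(j)=0$ if $R=0$ or $j=0$. Since $n\ln^+(\mathrm ew/n)=w\,\psi(n/w)$ for $n,w>0$, equation (3) becomes
$$G(r,y/M)=G_0+\sum_v\Big[a_v\ln\frac{y_v}M+n_{u_0v}\ln^+\frac{\mathrm e\,r_{u_0}y_v}{n_{u_0v}M}+\frac RM\,y_vF_v(y_v)\Big].\tag{4}$$
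Here $G_0$ does not depend on $y$, and the middle term is 0 when $n_{u_0v}=0$. The node $u_0$ is treated exactly. Only the average over the other nodes, whose weight is $R\le c^*$, will be estimated.

### C.3 A Short Sketch Suffices

Let $L=\lceil\ln(16/\varepsilon^3)\rceil$ and $\Lambda=6L^2/\varepsilon^2$. For $u\ne u_0$, let $\beta_u=b_u/\sum_{w\ne u_0}b_w$.

A **sketch** is a list $(u_1,i_1),\dots,(u_t,i_t)$ of symbols other than $u_0$, paired with integers, such that
$$0\le t\le3L/\varepsilon^2,\qquad 0\le i_l\le\varepsilon^{-3},\qquad \prod_l\beta_{u_l}\ge3^{-\Lambda}.$$
If $\sum_{w\ne u_0}b_w=0$, only the empty sketch is allowed. A sketch defines the estimates
$$\hat F_v(j)=\frac1t\sum_{l=1}^t\psi\Big(\frac{n_{u_lv}M}{\hat r_l\,j}\Big),\qquad \hat r_l=b_{u_l}(1+\varepsilon i_l),$$
with $\hat F_v(j)=0$ if $t=0$ or $j=0$.

**Lemma 6.** *There is a sketch such that, for every admissible $y$,*
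$$\frac RM\sum_v y_v\,\big|\hat F_v(y_v)-F_v(y_v)\big|\le5\varepsilon c^*.$$

*Proof.* If $R\le\varepsilon c^*$, the empty sketch works. Otherwise put $\lambda=c^*/R\in[1,1/\varepsilon)$ and $\eta=\varepsilon\lambda\in[\varepsilon,1)$. Let $t=\lceil2L/\eta^2\rceil\le3L/\eta^2$, and draw $u_1,\dots,u_t$ independently from $p$.

(sampling error) Let $\tilde F_v$ be the sample average that uses the true values $r_{u_l}$, and let $\delta_v=\sup_{j>0}|\tilde F_v(j)-F_v(j)|\le1$. We use the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990): for $t$ independent samples of any real random variable, the empirical and true distribution functions differ somewhere by more than $\xi$ with probability at most $2\mathrm e^{-2t\xi^2}$.

Apply it to the variable $n_{uv}/r_u$, with $v$ fixed and $\xi=\eta/2$. If the distribution functions are within $\eta/2$, then every interval has empirical and true probability within $\eta$. Since $\psi=\int_0^1\mathbf 1[\psi>\tau]\,d\tau$ and each set $\{\psi>\tau\}$ is an interval, this implies $\delta_v\le\eta$. Call $v$ *bad* if $\delta_v>\eta$. Then
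$$\Pr[v\text{ is bad}]\le2\mathrm e^{-t\eta^2/2}\le\varepsilon^3/8.$$
By Markov's inequality and a union bound, with probability at least $3/4$ the symbol $v_0$ is not bad and $\sum_{v\text{ bad}}a_v\le\varepsilon^3m$. In that event, every admissible $y$ has $\sum_{v\text{ bad}}y_v\le\varepsilon m\le\eta M$, and hence $\sum_v y_v\delta_v\le2\eta M$.

(rounding error) By Lemma 5(1), we can choose $i_l\le\varepsilon^{-3}$ so that $\hat r_l\le r_{u_l}\le(1+\varepsilon)\hat r_l$. The Lipschitz bound gives $|\hat F_v-\tilde F_v|\le\mathrm e\varepsilon\le3\eta$ everywhere. The left side in the lemma is therefore at most $5\eta R=5\varepsilon c^*$.

(the sample is a sketch) Lemma 5(1) gives $\beta_u\ge\varepsilon^2p_u$, and Lemma 5(2) gives $H(p)\le\lambda$. So
$$\mathbb E_{u\sim p}\ln(1/\beta_u)\le\lambda+2\ln(1/\varepsilon)\le\lambda L.$$
By Markov's inequality, with probability at least $1/2$,
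$$\sum_l\ln(1/\beta_{u_l})\le2t\lambda L\le\frac{6L^2}{\varepsilon^2\lambda}\le\Lambda.$$
Both events hold together with probability at least $1/4$, so the required sketch exists. $\square$

### C.4 The Algorithm

Try every pair of symbols $u_0,v_0$, every pair of integers $r_{u_0},R\ge0$ with $M=r_{u_0}+R\in[m,N]$, and every sketch. For each choice:

1. Find an admissible $\hat y$ maximizing the sum in (4), with $\hat F_v$ in place of $F_v$. The sum has one term per coordinate, so dynamic programming over the partial sums $0,\dots,M$ solves this. Put $q=\hat y/M$.
2. Find $x\in\{0,\dots,N\}^{\mathcal A}$ maximizing $G(x,q)$. For fixed $q$, expression (3) separates over the coordinates $x_u$.
3. Record the zap set $Z(x,q)$.

Return the cheapest recorded set.

*Correctness.* Consider the choice given by Lemmas 5 and 6. Apply Lemma 6 at both $\hat y$ and $s$. Together with Lemma 2, this gives
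$$\Phi(Z(x,q))\ge G(x,q)\ge G(r,\hat y/M)\ge G(r,s/M)-10\varepsilon c^*\ge\Phi(Z)-10\varepsilon c^*.$$
So the returned cost is at most $(1+14\varepsilon)c^*$.

Each of the three steps maximizes a sum of at most $N$ terms. Evaluating each term to within $\varepsilon/(10N)$ takes polynomial time, and loses less than $\varepsilon\le\varepsilon c^*$ in total. The final comparison is exact, as in Appendix B.2.

*Running time.* For each length $t$, at most $3^\Lambda$ symbol sequences have $\prod_l\beta_{u_l}\ge3^{-\Lambda}$, because these products sum to 1 over all sequences. The qualifying sequences are closed under taking prefixes, so depth-first search lists them. Each has at most $(\varepsilon^{-3}+1)^{3L/\varepsilon^2}$ choices of integers. There are thus $2^{O(\varepsilon^{-2}\log^2(1/\varepsilon))}$ sketches, and all other factors are polynomial in $N$ and $1/\varepsilon$. $\square$

## Appendix D. Hardness

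We prove parts 2 and 3 of Theorem 1 by a reduction from CLIQUE. Let $\Gamma$ be a graph on vertices $1,\dots,h$, and let $2\le\kappa\le h$ be the target clique size. We may assume that $h$ exceeds a suitable absolute constant. All asymptotic estimates are as $h\to\infty$, uniformly in $\Gamma$, $\kappa$, and the zap set.

Each vertex gets a *heavy* edge, and the cost forces exactly $\kappa$ of these to be zapped. Each graph edge gets two *light* edges, which are worth zapping only if both endpoints were selected.

### D.1 The Corpus

Put $K=h^2$, $T=48K^2$, and
$$\nu_0=\mathrm e^{2\phi(K)-1}\in[\mathrm eK^2,\ \mathrm e(K+1)^2].$$
In polynomial time, compute a multiple $\nu$ of $1/4$ with $|\nu-\nu_0|\le1/4$. Set $m=(\nu-\kappa)T$, which is an integer.

The alphabet has symbols $u_i,v_i$ for each vertex $i$, a symbol $w_g$ for each edge $g$ of $\Gamma$, and three more symbols $\triangleright,\triangleleft,\#$. Form $m$ episodes of the shape $x\#y$, with first and last symbols paired arbitrarily subject to
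$$a_{v_i}=KT,\qquad a_{w_g}=4K-3,\qquad b_{u_i}=KT.$$
All remaining first symbols are $\triangleright$, and all remaining last symbols are $\triangleleft$. There is room for this, since $m\sim\mathrm eK^2T$.

In one episode, directly after its $\#$, insert $T$ copies of $u_iv_i\#$ for each $i$, and four copies of $u_iw_g\#$ for each $g$ and each $i\in g$. The pairs not involving $\#$ are exactly the heavy edges, with $n_{u_iv_i}=T$, and the light edges, with $n_{u_iw_g}=4$. The total length is $N=\Theta(h^8)$.

Since $a_\#=b_\#=0$, Lemma 3 lets us unzap every edge at $\#$ at no cost. So we consider only zap sets of heavy and light edges.

### D.2 The Gain of a Zap Set

Let $S$ be the set of vertices whose heavy edge is zapped, and let $\xi_i=\mathbf 1[i\in S]$. Let $D_g\subseteq g$ be the set of endpoints $i$ for which $u_iw_g$ is zapped.

By (2), zapping the heavy edges alone raises $\Phi$ by exactly $W(|S|)$, where
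$$W(j)=T\big[2j\,\phi(K)-f(\nu-\kappa+j)+f(\nu-\kappa)\big].$$
After these zaps, $r_{u_i}=(K+\xi_i)T$ and $M=(\nu-\kappa+|S|)T$. Both are at least $KT$.

The light edges have total count at most $4K$. For their effect on the terms $f(r_{u_i})$ and $f(M)$, use
$$0\le f(X+z)-f(X)-z(1+\ln X)\le z^2/(2X).$$
The remainders for the $r_{u_i}$ sum to at most $(4K)^2/(2KT)=1/(6K)$. The remainder for $M$ obeys the same bound and enters with the opposite sign. Keeping all other terms exact, we obtain
$$\Big|\,\Phi(Z)-\Phi(\emptyset)-W(|S|)-4\sum_g\Delta_g\,\Big|\le\frac1{6K},\tag{5}$$
where
$$\Delta_g=f\big(K-\tfrac34+|D_g|\big)-f\big(K-\tfrac34\big)+\sum_{i\in D_g}\ln\frac{K+\xi_i}{\nu-\kappa+|S|}.$$

**The heavy edges.** Since $2\phi(K)=1+\ln\nu_0$,
$$W(j+1)-W(j)=-T\int_{\nu-\kappa+j}^{\nu-\kappa+j+1}\ln(t/\nu_0)\,dt,$$
which decreases in $j$. At $j=\kappa$ it equals $-T(\nu+\frac12-\nu_0)/\nu_0+o(1)\le-12/\mathrm e+o(1)<-4$. In the same way, at $j=\kappa-1$ it exceeds 4. Hence
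$$W(j)\le W(\kappa)-4\qquad\text{for all } j\ne\kappa.\tag{6}$$

**The light edges.** Up to errors $O(h/K^2)=o(1/K)$, and for $|\tau|\le1$,
$$\phi(K+\tau)=1+\ln K+\frac{\tau+1/2}{K},\qquad \ln(K+\xi_i)=\ln K+\frac{\xi_i}K,$$
$$\ln(\nu-\kappa+|S|)=1+2\ln K+\frac1K.$$
We have $\Delta_g=0$ when $D_g=\emptyset$. In the other cases, substitution gives
$$K\Delta_g=\begin{cases}\xi_i-\frac54+o(1),&D_g=\{i\},\\[2pt] \xi_i+\xi_{i'}-\frac32+o(1),&D_g=\{i,i'\}.\end{cases}$$
So $\Delta_g>0$ exactly when $D_g=g\subseteq S$. Also $\Delta_g\le1/K$ always. As $\Gamma$ has at most $K/2$ edges, $4\sum_g\Delta_g\le2$. When $|S|=\kappa$, all positive terms $4\Delta_g$ have exactly the same value $\gamma=(2+o(1))/K$, independent of $g$ and $S$.

### D.3 Completing the Proof of Theorem 1

Suppose $\Gamma$ has a $\kappa$-clique. Zap its heavy edges, and both light edges of every graph edge inside it. By (5), the gain $\Phi(Z)-\Phi(\emptyset)$ is at least
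$$W(\kappa)+\gamma\tbinom\kappa2-\tfrac1{6K}.$$
Now take any zap set whose $S$ is not a $\kappa$-clique.

- If $|S|\ne\kappa$, then (5) and (6) bound its gain by $W(\kappa)-2+\frac1{6K}$.
- If $|S|=\kappa$, its gain is at most $W(\kappa)+\gamma\big(\binom\kappa2-1\big)+\frac1{6K}$.

In both cases its cost exceeds $c^*+1/K$.

We have $c^*\le C(E)\le N\ln N=O(h^8\log h)$, so $h^{-11}c^*<1/K$. Given a policy of cost at most $(1+h^{-11})c^*$, extract a zap set by Lemma 1 and unzap the edges at $\#$. The resulting $S$ is a $\kappa$-clique whenever $\Gamma$ has one, so checking $S$ decides CLIQUE. Since $N^{-2}\le h^{-11}$, part 2 follows.

Under ETH, CLIQUE on $h$ vertices has no $2^{o(h)}$-time algorithm (Impagliazzo et al., 2001). Taking $\varepsilon=h^{-11}$ gives part 3. $\square$

### D.4 Bigram Concepts

*Proof of Proposition 1.* Condon et al. (2012, Theorem 2) prove that the following problem is NP-complete: given an alphabet $\Sigma$ and a string $w$ over it, can $w$ be cut into pairwise distinct pieces of length at most 2? Given $w$, we may assume that every symbol of $\Sigma$ occurs in it. Take a fresh symbol $\diamond$, the single episode $w\diamond$, and the vocabulary $\Sigma\cup\Sigma^2\cup\{\diamond\}$.

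If such a cutting exists, its pieces followed by $\diamond$ form a chain with no repeated node. Giving every edge of this chain probability 1 achieves cost 0.

Conversely, at cost 0 every edge used has probability 1. All chains are then the same walk. This walk repeats no node, since otherwise it would never reach *stop*. As $\diamond$ occurs once, there is only one chain, and its nodes before $\diamond$ are the required pieces. $\square$
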